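# Lower semicontinuity of approximate solution mappings for parametric generalized weak vector equilibrium problems without uniform continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li and Zeng proved that the approximate solution mapping of a parametric generalized weak vector equilibrium problem is lower semicontinuous under four assumptions: uniform continuity, cone-concavity, cone-subconvexlikeness, and solvability of every scalarized problem with a smaller tolerance. We keep the last three and weaken the first. Our theorem contains theirs. It also covers problems on bounded complete convex sets whose objective mapping is continuous and cone-convex in its second variable for every parameter. For these it is enough that the objective be Hölder continuous in the parameter at each fixed pair of points, with a constant and an exponent that depend arbitrarily on the pair. No compactness, reflexivity or joint continuity is needed. The proof rests on a convergence theorem for infima of convex functions. We then consider such cone-convex problems with a metric parameter space, on a separable complete convex set having an internal point. We show that mere continuity in the parameter suffices for all of them exactly when the set is compact and its space of continuous affine functions has the Schur property.

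*Keywords:* Parametric generalized weak vector equilibrium problems, approximate solution mappings, lower semicontinuity, separate continuity, Schur property.

*2020 MSC:* 49K40, 90C31, 46B20.

## 1. Introduction

Vector optimization problems, vector variational inequalities and vector saddle point problems can all be written as vector equilibrium problems. Their data are rarely exact, and numerical methods solve them only up to a tolerance. It is therefore natural to ask whether an approximate solution survives, after a small correction, a small change of the data and of the tolerance. This property is the lower semicontinuity of the approximate solution mapping.

Anh and Khanh [4] and Kimura and Yao [14] gave early results of this kind. Li and Li [15] treated vector problems by combining concavity with linear scalarization. Wang, Li and Zeng [20, Theorem 3.8] proved lower semicontinuity for a set-valued objective $F(x,y,\mu)$ without monotonicity or compactness. Like Han and Gong [13], they assumed that $F$ is uniformly continuous. Anh, Duoc and Tam [2, 3] obtained continuity results for vector and set-valued problems. Anh, Nguyen and Tam [5] and Han [12] obtained Hölder and Lipschitz estimates. Related scalar problems have been studied through variational convergence [7, 18].

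A solution must satisfy a condition for every test point $y$, so a perturbation has to be controlled for all $y$ at once. To our knowledge, the existing results either assume a form of uniformity in $y$ or derive it from compactness or tightness together with joint semicontinuity. These assumptions can fail for simple convex problems on the unit ball of an infinite-dimensional space, even when $F(x,y,\cdot)$ is smooth for all $x$ and $y$ (Example 3.9).

The aim of this paper is to weaken the uniform continuity in [20, Theorem 3.8]. Consider a bounded complete convex set on which $F$ is continuous and cone-convex in $y$ for all nearby parameters. We show that it suffices to split this set into countably many pieces, with uniformity on each piece separately. Pointwise Hölder continuity in $\mu$ provides such a splitting. The convexity in $y$ is an additional assumption, but we impose it only where uniformity is given up, and it cannot be omitted there. The main tool is Lemma 3.1 on infima of convex functions, which we have not found in the literature. It is proved by applying Ekeland's principle to an average over random infinite convex combinations.

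Section 2 collects definitions and auxiliary facts. Section 3 proves the lower semicontinuity theorem. Section 4 shows that its assumptions cannot simply be dropped, and characterizes, within a class of separable convex sets, those on which three different continuity assumptions suffice.

## 2. Preliminaries and notations

Let $X$ be a real normed space, $Y\ne\{0\}$ a real Hausdorff topological vector space, and $\Lambda$ a topological space with a fixed point $\mu_0$. Let $C\subset Y$ be a pointed closed convex cone and let $c_0\in\operatorname{int}C$. Put
$$B^*=\{f\in Y^*: f\ge 0\text{ on }C,\ f(c_0)=1\}.$$
Let $E\subset X$ be nonempty and let $F:E\times E\times\Lambda\to2^Y\setminus\{\emptyset\}$. For $\mu\in\Lambda$, $t\ge0$ and $f\in B^*$, the approximate and $f$-approximate solution sets are
$$S(\mu,t)=\{x\in E:[F(x,y,\mu)+tc_0]\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in E\},$$
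$$S_f(\mu,t)=\{x\in E:f(z)+t\ge0,\ \forall z\in F(x,y,\mu),\ \forall y\in E\}.$$
Since $f>0$ on $\operatorname{int}C$, we have $S_f(\mu,t)\subset S(\mu,t)$. We write $F(x,E,\mu)=\bigcup_{y\in E}F(x,y,\mu)$.

**Definition 2.1.** A set-valued mapping $G$ is *lower semicontinuous* (l.s.c.) at $u_0$ if every open set that meets $G(u_0)$ also meets $G(u)$ for all $u$ near $u_0$.

**Definition 2.2** (see [20])**.** Let $K\subset X$ be convex and $G:K\to2^Y\setminus\{\emptyset\}$. With the inclusions required for all $y_1,y_2\in K$ and $\lambda\in(0,1)$, the mapping $G$ is

1. *$C$-convex* if $\lambda G(y_1)+(1-\lambda)G(y_2)\subset G(\lambda y_1+(1-\lambda)y_2)+C$;
2. *$C$-concave* if $G(\lambda y_1+(1-\lambda)y_2)\subset\lambda G(y_1)+(1-\lambda)G(y_2)+C$;
3. *$C$-subconvexlike* if, for a fixed $\theta\in\operatorname{int}C$ and all $\varepsilon>0$, $\varepsilon\theta+\lambda G(y_1)+(1-\lambda)G(y_2)\subset G(K)+C$.

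Every $C$-convex mapping is $C$-subconvexlike. For nonempty $A,B\subset Y$, put
$$D(A,B)=\inf\{\varepsilon>0:A\subset B+C-\varepsilon c_0,\ B\subset A+C-\varepsilon c_0\}\in[0,\infty].$$
If $Y$ is normed, $D$ is at most a constant multiple of the Hausdorff distance. We call $G$ *$D$-continuous* if $D(G(u),G(u_0))\to0$ as $u\to u_0$, for every $u_0$.

**Definition 2.3.** Let $x\in E$ and $K\subset E$. The mapping $F(x,\cdot,\cdot)$ is *equicontinuous at $\mu_0$ on $K$* if
$$\sup_{y\in K}D(F(x,y,\mu),F(x,y,\mu_0))\to0\quad\text{as }\mu\to\mu_0.$$
It is *$\sigma$-equicontinuous at $\mu_0$ on $K$* if $K$ is a countable union of sets on each of which it is equicontinuous at $\mu_0$.

For sequences of real functions, the second notion corresponds to the equal convergence of Császár and Laczkovich [8].

**Lemma 2.4** ([11])**.** *The function $\xi(z)=\inf\{s\in\mathbb R:z\in sc_0-C\}$ is finite and sublinear. It satisfies $\xi(z+c)\ge\xi(z)$ for $c\in C$ and $\xi(z+sc_0)=\xi(z)+s$ for $s\in\mathbb R$. Moreover, $\xi(z)<0$ if and only if $z\in-\operatorname{int}C$.*

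Write $\xi(A)=\inf_{z\in A}\xi(z)\in[-\infty,\infty)$ and $v(x,\mu)=\xi(F(x,E,\mu))$. Lemma 2.4 gives
$$S(\mu,t)=\{x\in E:v(x,\mu)\ge-t\},\tag{2.1}$$
$$A\subset B+C-\varepsilon c_0\ \Longrightarrow\ \xi(A)\ge\xi(B)-\varepsilon.\tag{2.2}$$

**Lemma 2.5.** *Let $G$ be $C$-convex and $D$-continuous on a convex set $K$. If $\xi(G(y))$ is finite for one $y\in K$, then $y\mapsto\xi(G(y))$ is finite, continuous and convex on $K$. The same holds with any $f\in B^*$ in place of $\xi$.*

*Proof.* By (2.2), the set where the function is finite is open and closed in $K$, and the function is continuous there. Since $K$ is connected, this set is $K$. If $z_i\in G(y_i)$, then $\lambda z_1+(1-\lambda)z_2\in z+C$ for some $z\in G(\lambda y_1+(1-\lambda)y_2)$. Thus $\xi(z)\le\lambda\xi(z_1)+(1-\lambda)\xi(z_2)$, and convexity follows. Every $f\in B^*$ has the properties of $\xi$ used here. □

The next lemma is Ekeland's principle with the constant $\eta/\operatorname{diam}K$. It is trivial when $K$ is a singleton.

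**Lemma 2.6** ([9])**.** *Let $K\subset X$ be nonempty, bounded, complete and convex. Let $\Psi:K\to\mathbb R$ be continuous and bounded below, and let $\eta>0$. Then there is $z\in K$ such that*
$$\Psi(z+r(y-z))\ge\Psi(z)-\eta r,\qquad\forall y\in K,\ \forall r\in[0,1].$$

## 3. Lower semicontinuity

We begin with a result on infima of convex functions. From it we derive the lower semicontinuity of $v(x,\cdot)$, and then that of $S(\cdot,\cdot)$.

**Lemma 3.1.** *Let $K\subset X$ be nonempty, bounded, complete and convex, and let $\varphi,\varphi_1,\varphi_2,\ldots:K\to\mathbb R$ be continuous and convex. Suppose that there are positive numbers $\varepsilon_n\to0$ such that each $y\in K$ has an index $n(y)$ with*
$$|\varphi_n(y)-\varphi(y)|\le\varepsilon_n,\qquad\forall n\ge n(y).\tag{3.1}$$
*Then $\inf_K\varphi_n\to\inf_K\varphi$.*

*Proof.* We may replace $X$ by its completion, in which $K$ is closed. Since $K$ is bounded, continuity of $\varphi$ at one point and convexity along the segments from that point show that $\varphi$ is bounded below. Pointwise convergence gives $\limsup_n\inf_K\varphi_n\le\inf_K\varphi$. Suppose that the conclusion fails. After passing to a subsequence, there are $c>0$ and $y_n\in K$ with $\varphi_n(y_n)\le\inf_K\varphi-c$.

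*Step 1: normalization.* Apply Lemma 2.6 to $\varphi$ with $\eta=c/2$, and call the resulting point $z_0$. Choose $s\in(0,1]$ so small that $\varphi$ is bounded on $K'=z_0+s(K-z_0)$. Then $\inf_{K'}\varphi\ge\varphi(z_0)-cs/2$. The points $y_n'=z_0+s(y_n-z_0)\in K'$ satisfy
$$\limsup_n\varphi_n(y_n')\le(1-s)\varphi(z_0)+s(\inf\nolimits_K\varphi-c)\le\varphi(z_0)-cs\le\inf\nolimits_{K'}\varphi-cs/2.$$
Replace $K$ and $y_n$ by $K'$ and $y_n'$. Subtract $\inf_{K'}\varphi$ from all the functions, multiply them and the $\varepsilon_n$ by $4/(cs)$, and discard finitely many indices. We may thus assume that, for some $M\ge1$,
$$0\le\varphi\le M\ \text{ on }K,\qquad\varphi_n(y_n)\le-1\ \text{ for all }n.\tag{3.2}$$
Put $p=1/(16M)$ and $\lambda_n=2^{-n}p$. Passing to a further subsequence of $(\varphi_n,y_n,\varepsilon_n)$ and renumbering, we may assume that $\varepsilon_n\le\lambda_n/8$.

*Step 2: averaging.* Give $\Omega=\{0,1\}^{\mathbb N}$ the product probability $P$ under which each coordinate equals $1$ with probability $p$. For $z\in K$ and $\beta\in\Omega$, let
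$$a(\beta)=1+\sum_k\lambda_k\beta_k\in[1,1+p],\qquad w(z,\beta)=\frac1{a(\beta)}\Big(z+\sum_k\lambda_k\beta_ky_k\Big).$$
The mapping $w$ is continuous and takes values in $K$. By dominated convergence,
$$\Psi(z)=\int_\Omega a(\beta)\,\varphi(w(z,\beta))\,dP(\beta)$$
is a continuous nonnegative function on $K$. By Lemma 2.6, we can fix $z\in K$ such that
$$\Psi(z+r(y_n-z))\ge\Psi(z)-r/4,\qquad\forall n,\ \forall r\in[0,1].\tag{3.3}$$

*Step 3: with high probability, $\varphi$ decreases in the direction of $y_n$.* Consider the closed sets
$$\Omega_n=\{\beta:|\varphi_n(w(z,\beta))-\varphi(w(z,\beta))|\le\varepsilon_n\}.$$
By (3.1), each $\beta$ lies in $\Omega_n$ for all large $n$, so $P(\Omega_n)\to1$. Let $\beta^{(n)}$ be $\beta$ with its $n$th coordinate replaced by $1$, and put
$$A_n=\{\beta\in\Omega_n:\beta_n=0,\ \beta^{(n)}\in\Omega_n\}.$$
By independence of the coordinates,
$$P(\beta_n=0,\ \beta^{(n)}\notin\Omega_n)=\frac{1-p}{p}\,P(\beta_n=1,\ \beta\notin\Omega_n)\to0.$$
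Hence $P(A_n)\to1-p$.

Let $\beta\in A_n$, and write $w=w(z,\beta)$ and $w'=w(z,\beta^{(n)})$. Then $w'=w+\tau(y_n-w)$, where
$$\tau=\frac{\lambda_n}{a(\beta)+\lambda_n}\ge\frac{\lambda_n}2\ge4\varepsilon_n.$$
By the convexity of $\varphi_n$ and (3.2),
$$\varphi(w')\le\varphi_n(w')+\varepsilon_n\le(1-\tau)(\varphi(w)+\varepsilon_n)-\tau+\varepsilon_n\le\varphi(w)-\tau/2.$$
Define $m_n=-1/2$ on $A_n$ and $m_n=M$ on $\Omega\setminus A_n$. For every $\beta\in\Omega$ and $w=w(z,\beta)$, the convexity of $\varphi$ now yields
$$\varphi(w+u(y_n-w))\le\varphi(w)+u\,m_n(\beta),\qquad0\le u\le\lambda_n/2.\tag{3.4}$$
On $A_n$ this follows from the preceding estimate, and elsewhere from $0\le\varphi\le M$.

*Step 4: the contradiction.* Let $r=\lambda_n/4$ and $z_n=z+r(y_n-z)$. Fix $\beta$ and write $a=a(\beta)$, $w=w(z,\beta)$. There is $q\in K$ with $aw=z+(a-1)q$, that is, $w-z=(a-1)(q-w)$. Therefore
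$$w(z_n,\beta)=w+\frac ra(y_n-z)=\frac12\Big[w+\frac{2r}a(y_n-w)\Big]+\frac12\Big[w+\frac{2r(a-1)}a(q-w)\Big].$$
Both bracketed points lie in $K$. We estimate $\varphi$ at the first by (3.4), and at the second by convexity, (3.2) and $a-1\le p$. This gives
$$a\,\varphi(w(z_n,\beta))\le a\,\varphi(w)+r\,(m_n(\beta)+pM).$$
Integrating and using (3.3), we obtain
$$-\tfrac14\le-\tfrac12P(A_n)+M(1-P(A_n))+pM.$$
The right side tends to $-(1-p)/2+2pM\le-11/32$, a contradiction. □

**Remark 3.2.** For affine functions, Lemma 3.1 is a form of the Banach–Steinhaus theorem. In finite dimensions it follows from the classical convergence theory of convex functions [17, Theorem 10.8]; see [6] for comparisons of modes of convergence in Banach spaces. In general, (3.1) does not imply uniform convergence (Example 3.9). Baire's theorem gives locally uniform convergence on a dense open set, but this alone does not give the conclusion (Example 4.1(c)). The idea of using a product measure on a small cube comes from the differentiability theory of Lipschitz mappings; see Mankiewicz [16].

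The following assumption replaces uniform continuity.

**(A)** For every $x\in E$ and $\varepsilon>0$, there are a neighborhood $U$ of $\mu_0$ and a bounded complete convex set $K\subset E$, possibly empty, such that:

- **(A1)** $F(x,y,\mu)\subset F(x,E,\mu_0)+C-\varepsilon c_0$ for all $y\in E\setminus K$ and $\mu\in U$;
- **(A2)** $F(x,\cdot,\mu)$ is $C$-convex and $D$-continuous on $K$ for each $\mu\in U$;
- **(A3)** $F(x,\cdot,\cdot)$ is $\sigma$-equicontinuous at $\mu_0$ on $K$.

If $K=\emptyset$, only (A1) remains. If $K=E$, (A1) is void.

**Lemma 3.3.** *Under* (A), *the function $v(x,\cdot)$ is lower semicontinuous at $\mu_0$ for every $x\in E$.*

*Proof.* We may assume that $v_0=v(x,\mu_0)$ is finite. Given $\varepsilon>0$, take $U$ and $K$ from (A). By (A1) and (2.2), $\xi(F(x,y,\mu))\ge v_0-\varepsilon$ for $y\in E\setminus K$ and $\mu\in U$. It remains to show, when $K\neq\emptyset$, that
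$$\inf_{y\in K}\xi(F(x,y,\mu))\ge v_0-\varepsilon\quad\text{for all }\mu\text{ near }\mu_0.\tag{3.5}$$

By (A3), $K$ is the union of an increasing sequence of nonempty sets $K_n$ on which $F(x,\cdot,\cdot)$ is equicontinuous at $\mu_0$. If (3.5) fails, then for each $n$ there is $\mu_n\in U$ that violates its inequality and satisfies
$$\sup_{y\in K_n}D(F(x,y,\mu_n),F(x,y,\mu_0))\le1/n.$$
Put $\varphi=\xi(F(x,\cdot,\mu_0))$ and $\varphi_n=\xi(F(x,\cdot,\mu_n))$. The function $\varphi$ is finite, and $|\varphi_n-\varphi|\le1/n$ on $K_n$ by (2.2). By (A2) and Lemma 2.5, all these functions are finite, continuous and convex on $K$. Lemma 3.1 gives $\inf_K\varphi_n\to\inf_K\varphi\ge v_0$. This contradicts $\inf_K\varphi_n<v_0-\varepsilon$. □

**Lemma 3.4.** *Let $t_0>0$. If $v(x,\cdot)$ is lower semicontinuous at $\mu_0$ for every $x\in E$ and $S(\mu_0,\cdot)$ is l.s.c. at $t_0$, then $S(\cdot,\cdot)$ is l.s.c. at $(\mu_0,t_0)$.*

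*Proof.* Let $W$ be an open set meeting $S(\mu_0,t_0)$. There are $t_1\in(0,t_0)$ and $x_1\in W\cap S(\mu_0,t_1)$. Fix $t_2\in(t_1,t_0)$. Then $v(x_1,\mu)\ge-t_2$ for all $\mu$ near $\mu_0$. By (2.1), $x_1\in S(\mu,t)$ for these $\mu$ and all $t>t_2$. □

Apart from uniform continuity, the assumptions of [20, Theorem 3.8] are the following.

- **(H1)** $E$ is convex, and $F(\cdot,y,\mu_0)$ is $C$-concave on $E$ for each $y\in E$.
- **(H2)** For each $f\in B^*$ there is $t_f\in[0,t_0)$ with $S_f(\mu_0,t_f)\ne\emptyset$.
- **(H3)** $F(x,\cdot,\mu_0)$ is $C$-subconvexlike on $E$ for each $x\in E$.

Condition (H2) says that $t_0$ is interior to the domain of each $S_f(\mu_0,\cdot)$. The next lemma is contained in [20, Lemmas 3.3 and 3.6]. We include a short proof.

**Lemma 3.5.** *Under* (H1)–(H3), *$S(\mu_0,\cdot)$ is l.s.c. at $t_0$.*

*Proof.* Let $x_0\in S(\mu_0,t_0)$. The open set $F(x_0,E,\mu_0)+t_0c_0+\operatorname{int}C$ is convex by (H3) and does not contain $0$. Hence some $f\in Y^*$ is positive on it. This $f$ is nonnegative on $C$, and after normalization $f\in B^*$ and $x_0\in S_f(\mu_0,t_0)$.

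Take $x_1\in S_f(\mu_0,t_f)$. For $\lambda\in(0,1)$, (H1) gives
$$(1-\lambda)x_0+\lambda x_1\in S_f(\mu_0,t)\subset S(\mu_0,t),\qquad\forall t\ge t_0-\lambda(t_0-t_f).$$
These points tend to $x_0$ as $\lambda\to0$, which proves the lemma. □

We can now state the main result.

**Theorem 3.6.** *Let* (A) *hold and let $t_0>0$. Then $S(\cdot,\cdot)$ is l.s.c. at $(\mu_0,t_0)$ if and only if $S(\mu_0,\cdot)$ is l.s.c. at $t_0$. In particular,* (A) *and* (H1)–(H3) *imply that $S(\cdot,\cdot)$ is l.s.c. at $(\mu_0,t_0)$.*

*Proof.* Necessity follows by fixing $\mu=\mu_0$. Sufficiency follows from Lemmas 3.3 and 3.4, and the last assertion from Lemma 3.5. □

**Remark 3.7.** Theorem 3.6 contains [20, Theorem 3.8]. Indeed, $C-\varepsilon c_0$ is a neighborhood of $0$. The uniform continuity assumed in [20] therefore gives $F(x,y,\mu)\subset F(x,y,\mu_0)+C-\varepsilon c_0$ for all $x,y\in E$ and all $\mu$ near $\mu_0$. So (A) holds with $K=\emptyset$.

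The opposite choice $K=E$ gives a result with no uniformity at all.

**Corollary 3.8.** *Let $(\Lambda,d)$ be a metric space and let $E$ be bounded, complete and convex. Assume* (H1) *and the following conditions:*

(i) *$F(x,\cdot,\mu)$ is $C$-convex and $D$-continuous on $E$ for all $x\in E$ and $\mu\in\Lambda$;*

(ii) *for each $(x,y)\in E\times E$ there are $L,\alpha,\delta>0$, depending on $(x,y)$, such that*
$$D(F(x,y,\mu),F(x,y,\mu_0))\le L\,d(\mu,\mu_0)^\alpha\quad\text{whenever }d(\mu,\mu_0)<\delta.$$

*Then $S(\cdot,\cdot)$ is l.s.c. at $(\mu_0,t_0)$ for every $t_0$ satisfying* (H2). *If moreover $E$ is weakly compact, each $F(\cdot,y,\mu_0)$ is $D$-continuous, and $F(x,x,\mu_0)\subset C$ for all $x\in E$, then every $t_0>0$ satisfies* (H2).

*Proof.* Fix $x$. Let $K_j$ be the set of $y\in E$ for which (ii) holds with $L=j$ and $\alpha=\delta=1/j$. These sets cover $E$, and $F(x,\cdot,\cdot)$ is equicontinuous at $\mu_0$ on each of them. So (A) holds with $K=E$. Condition (i) implies (H3), and Theorem 3.6 applies.

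For the last assertion, let $f\in B^*$ and $h(x,y)=\inf f(F(x,y,\mu_0))$. Then $h(x,x)\ge0$, and $h(x,\cdot)$ is finite and convex by Lemma 2.5. Each $h(\cdot,y)$ is concave and continuous, hence weakly upper semicontinuous. On the weakly compact convex set $E$, Ky Fan's inequality [10] gives $x$ with $h(x,y)\ge0$ for all $y$. Thus $S_f(\mu_0,0)\ne\emptyset$. □

The next example satisfies Corollary 3.8 but not [20, Theorem 3.8].

**Example 3.9.** Let $X$ be the space of real null sequences with the supremum norm, and let $E$ be its closed unit ball, which is not weakly compact. Take $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $c_0=(1,1)$, $\Lambda=[-1,1]$ and $\mu_0=0$. Define
$$g(y,\mu)=\sum_{k\ge1}\cos^2(k\mu)\max\{y_k-\tfrac12,0\},\qquad G(y,\mu)=\big(g(y,\mu)-y_1,\ g(-y,\mu)+y_1\big),$$
$$F(x,y,\mu)=G(y,\mu)-G(x,\mu)+[0,1]^2.$$
Near any $y$ only finitely many terms of the series are nonzero. Hence $g$ is continuous and convex in $y$ and smooth in $\mu$, so (H1), (i) and (ii) hold. Each $f\circ G(\cdot,0)$ is bounded below on $E$, so (H2) holds for all $t_0>0$. Thus $S(\cdot,\cdot)$ is l.s.c. at every $(0,t_0)$ with $t_0>0$.

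Now let $y^N$ consist of $N$ ones followed by zeros. For every $\mu\ne0$,
$$D(F(0,y^N,\mu),F(0,y^N,0))=\tfrac12\sum_{k\le N}\sin^2(k\mu)\to\infty\qquad(N\to\infty).$$
So every perturbed objective is at infinite uniform distance from the unperturbed one.

## 4. Sharpness and separate continuity

In this section we examine the assumptions of Theorem 3.6 and ask when $\sigma$-equicontinuity can be weakened to continuity.

All our counterexamples have one form. Let $E$ be convex, and let $\varphi,\varphi_n:E\to\mathbb R$ satisfy $\varphi\ge0$ and $\inf_E\varphi_n\le-1$. Take $Y=\mathbb R$, $C=\mathbb R_+$, $c_0=1$, $\Lambda=\{0\}\cup\{1/n:n\ge1\}$ and $(\mu_0,t_0)=(0,1/2)$. Put
$$F(x,y,0)=\{\varphi(y)\},\qquad F(x,y,1/n)=\{\varphi_n(y)\}.\tag{4.1}$$
Then (H1)–(H3) hold. However, $S(0,1/2)=E$ and $S(1/n,1/2)=\emptyset$, so $S$ is not l.s.c. at $(\mu_0,t_0)$.

**Example 4.1.** (a) *Convexity in* (A2) *cannot be replaced by subconvexlikeness or quasiconvexity.* Take $E=[0,1]$, $\varphi=0$ and $\varphi_n(y)=-\max\{0,1-|4ny-2|\}$. At each point, $\varphi_n(y)=0$ for all large $n$.

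(b) *Completeness of $K$ is needed.* Let $E$ be the unit ball of the finitely supported sequences with the $\ell^2$ norm, and take $\varphi=0$ and $\varphi_n(y)=y_n$.

(c) *Both halves of the estimate in* (A3) *are needed.* On the set $E$ of Example 3.9, let
$$\varphi(y)=\sup_iy_i,\qquad\varphi_n(y)=\max_{i\le n}y_i,\qquad\tilde\varphi_n(y)=\max\{\varphi_n(y),-y_{n+1}\}.$$
Both sequences consist of convex Lipschitz functions with infimum $-1$, and both converge pointwise to $\varphi\ge0$. We have $\varphi_n\le\varphi$ everywhere. Considering the cases $\varphi(y)>0$ and $\varphi(y)=0$ shows that $\tilde\varphi_n(y)\ge\varphi(y)$ for all large $n$. Note also that $\varphi_n\to\varphi$ locally uniformly on the dense open subset $\{\varphi>0\}$ of $E$.

A point $z$ of a convex set $E$ is *internal* if for each $y\in E$ there is $r>0$ with $z-r(y-z)\in E$. Nonempty convex sets that are finite-dimensional or centrally symmetric have internal points. A Banach space has the *Schur property* if its weakly null sequences are norm null. Schur's theorem states that $\ell^1$ has this property [1].

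For a compact convex set $E$, let $A(E)$ be the space of continuous affine functions on $E$ with the supremum norm. Every functional on $A(E)$ is represented by a signed measure on $E$. Taking barycenters of the positive and negative parts shows that it is a linear combination of two point evaluations. Hence weak convergence in $A(E)$ is pointwise convergence on $E$.

**Lemma 4.2.** *Let $E$ be a compact convex set with an internal point, and let $A(E)$ have the Schur property. If continuous convex functions $\varphi_n:E\to\mathbb R$ converge pointwise to a continuous function $\varphi$, then $\min_E\varphi_n\to\min_E\varphi$.*

*Proof.* We may assume that $0$ is internal. The closed sets $\{y\in E:-y/j\in E\}$, $j\ge1$, cover $E$. By Baire's theorem, one of them contains $(1-r)y_0+rE$ for some $y_0\in E$ and $r\in(0,1)$. For $y\in E$, the midpoint of the two points $-((1-r)y_0+ry)/j$ and $(1-r)y_0/j$ of $E$ is $-ry/(2j)$. Thus $-\kappa E\subset E$ with $\kappa=r/(2j)$, and so $\frac\kappa2(E-E)\subset E$.

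Let $m=\min_E\varphi$ and suppose that the conclusion fails. Along a subsequence there are $c>0$ and $y_n\to\bar y$ in $E$ with $\varphi_n(y_n)\le m-c$. Choose $s\in(0,1)$ with $(1-s)(m-c)+s\varphi(0)<m$. Put $z_n=(1-s)y_n$, $z=(1-s)\bar y$ and $\rho=s\kappa/2$. Then
$$\limsup_n\varphi_n(z_n)<m,\qquad z+\rho(E-E)\subset E.\tag{4.2}$$

By the Hahn–Banach theorem there are $\ell_n\in A(E)$ with $\ell_n\le\varphi_n$ and $\ell_n(z)\ge\varphi_n(z)-1/n$. In particular, $\ell_n(z)\to\varphi(z)$. For $w,w'\in E$,
$$\rho(\ell_n(w)-\ell_n(w'))\le\varphi_n(z+\rho(w-w'))-\varphi_n(z)+1/n.$$
Exchanging $w$ and $w'$, we obtain
$$\limsup_n|\ell_n(w)-\ell_n(w')|\le\omega(\|w-w'\|),\tag{4.3}$$
where $\omega(b)=\rho^{-1}\max\{|\varphi(u)-\varphi(z)|:u\in E,\ \|u-z\|\le\rho b\}$ tends to $0$ as $b\to0$.

Taking $w'=z$ shows that $(\ell_n)$ is pointwise bounded. Pass to a subsequence that converges on a countable dense subset of $E$. By (4.3), it converges everywhere on $E$ to a continuous affine function $\ell$. By the Schur property the convergence is uniform. Hence
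$$\varphi_n(z_n)\ge\ell_n(z_n)\to\ell(z)=\varphi(z)\ge m,$$
which contradicts (4.2). □

Call a problem on $E$ *admissible* if $\Lambda$ is a metric space and (H1), (H2) and condition (i) of Corollary 3.8 hold. We say that a property of $F$ *suffices on $E$* if $S(\cdot,\cdot)$ is l.s.c. at $(\mu_0,t_0)$ for every admissible problem on $E$ with that property.

**Theorem 4.3.** *Let $E\subset X$ be nonempty, separable, complete and convex.*

(a) *The $\sigma$-equicontinuity of every $F(x,\cdot,\cdot)$ at $\mu_0$ on $E$ suffices on $E$ if and only if $E$ is bounded.*

(b) *The joint $D$-continuity of $F$ suffices on $E$ if and only if $E$ is compact.*

(c) *Suppose that $E$ has an internal point. Then the $D$-continuity of every $F(x,y,\cdot)$ suffices on $E$ if and only if $E$ is compact and $A(E)$ has the Schur property.*

*Proof. Sufficiency.* Admissible problems satisfy (H3). Part (a) is Theorem 3.6 with $K=E$. On a compact set, joint continuity implies equicontinuity, so (b) follows from (a).

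For (c), let $v(x,\mu_0)$ be finite and let $\mu_n\to\mu_0$. The functions $\xi(F(x,\cdot,\mu_n))$ converge pointwise to $\xi(F(x,\cdot,\mu_0))$. By Lemma 2.5, the limit and all but finitely many of them are finite, continuous and convex. Lemma 4.2 gives $v(x,\mu_n)\to v(x,\mu_0)$. Lemmas 3.4 and 3.5 now apply.

*Necessity.* We use (4.1) with $\varphi=0$ and continuous affine functions $\varphi_n$. Such a problem is admissible.

If $E$ is unbounded, the uniform boundedness principle gives $x^*\in X^*$ with $\inf_Ex^*=-\infty$. For $\varphi_n=x^*/n$, the mapping $F$ has all three properties. So none of them suffices.

Let $E$ be bounded but not compact. Let $X_n$ be the span of the first $n$ terms of a dense sequence in $E$. The nonincreasing numbers $\sup_{y\in E}\operatorname{dist}(y,X_n)$ do not tend to $0$, since otherwise $E$ would be totally bounded and hence compact. So there are $c>0$ and $y_n\in E$ with $\operatorname{dist}(y_n,X_n)\ge c$. Choose $\varphi_n\in X^*$ vanishing on $X_n$, with $\varphi_n(y_n)=-1$ and $\|\varphi_n\|\le1/c$. These functionals are equi-Lipschitz and tend to $0$ pointwise on $E$. Thus $F$ is jointly continuous, and neither property in (b) or (c) suffices.

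Finally, let $E$ be compact and let $A(E)$ fail the Schur property. Take a weakly null sequence $(\varphi_n)$ of norm one, with signs chosen so that $\min_E\varphi_n=-1$. Every $F(x,y,\cdot)$ is then continuous, so the property in (c) does not suffice. □

**Remark 4.4.** The sufficiency in (b) is the usual compactness argument (compare [2, 15]) and is included for comparison. Part (c) applies to every finite-dimensional compact convex set. In infinite dimensions it distinguishes between compact sets, as the next example shows.

**Example 4.5.** On the Hilbert cube $\{y\in\ell^2:|y_k|\le1/k\ \forall k\}$, the continuous affine functions are $y\mapsto b_0+\sum_kb_kky_k$ with $(b_k)\in\ell^1$, and their norm is $\sum_{k\ge0}|b_k|$. By Schur's theorem, continuity in the parameter alone suffices on this set. It does not suffice on the compact ellipsoid $\{y\in\ell^2:\sum_kk^2y_k^2\le1\}$, as (4.1) with $\varphi=0$ and $\varphi_n(y)=ny_n$ shows.

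**Example 4.6.** The internal point cannot be omitted from (c). Let
$$E_k=\Big\{u\in[0,2]^{\mathbb N}:\sum_n\max\{u_n-1/k,0\}\le1\Big\},\qquad E=\prod_{k\ge1}E_k.$$
The mapping $(y_{k,n})\mapsto(2^{-k-n}y_{k,n})$ identifies $E$ with a compact convex subset of $\ell^2(\mathbb N^2)$.

Let $A_0(\cdot)$ denote the continuous affine functions vanishing at $0$, normed by their oscillation. Since $[0,1/k]^{\mathbb N}\subset E_k\subset[0,2]^{\mathbb N}$, restriction to the smaller cube embeds $A_0(E_k)$ isomorphically in $\ell^1$. Each $\ell\in A_0(E)$ is the sum of its restrictions to the factors, and their oscillations add up to that of $\ell$. So $A_0(E)$ embeds in the $\ell^1$-sum of the spaces $A_0(E_k)$. An $\ell^1$-sum of spaces with the Schur property has that property [19]. Hence $A(E)$ has it too.

On the other hand, $\varphi_n(y)=-\min_{k\le n}y_{k,n}$ is continuous and convex. It equals $-1$ at the point with $y_{k,n}=1$ for all $k$ and all other coordinates zero. Since $\limsup_ny_{k,n}\le1/k$ for every $k$ and every $y\in E$, we have $\varphi_n\to0$ pointwise. By (4.1), continuity in the parameter alone does not suffice on $E$.

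## References

[1] F. Albiac, N. J. Kalton, *Topics in Banach space theory*, Springer, New York, (2006).

[2] L. Q. Anh, P. T. Duoc, T. N. Tam, *Continuity of approximate solution maps to vector equilibrium problems*, J. Ind. Manag. Optim., **13** (2017), 1685–1699.

[3] L. Q. Anh, P. T. Duoc, T. N. Tam, *On the stability of approximate solutions to set-valued equilibrium problems*, Optimization, **69** (2020), 1583–1599.

[4] L. Q. Anh, P. Q. Khanh, *Semicontinuity of the approximate solution sets of multivalued quasiequilibrium problems*, Numer. Funct. Anal. Optim., **29** (2008), 24–42.

[5] L. Q. Anh, K. T. Nguyen, T. N. Tam, *On Hölder continuity of approximate solution maps to vector equilibrium problems*, Turkish J. Math., **41** (2017), 1591–1607.

[6] J. M. Borwein, J. D. Vanderwerff, *Epigraphical and uniform convergence of convex functions*, Trans. Amer. Math. Soc., **348** (1996), 1617–1631.

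[7] J. Cotrina, R. Fierro, R. López, *Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence*, arXiv:2608.25789, (2026).

[8] Á. Császár, M. Laczkovich, *Discrete and equal convergence*, Studia Sci. Math. Hungar., **10** (1975), 463–472.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., **47** (1974), 324–353.

[10] K. Fan, *A minimax inequality and applications*, in: Inequalities III, Academic Press, New York, (1972), 103–113.

[11] C. Gerth, P. Weidner, *Nonconvex separation theorems and some applications in vector optimization*, J. Optim. Theory Appl., **67** (1990), 297–320.

[12] Y. Han, *Lipschitz continuity of approximate solution mappings to parametric generalized vector equilibrium problems*, J. Optim. Theory Appl., **178** (2018), 763–793.

[13] Y. Han, X.-H. Gong, *Lower semicontinuity of solution mapping to parametric generalized strong vector equilibrium problems*, Appl. Math. Lett., **28** (2014), 38–41.

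[14] K. Kimura, J.-C. Yao, *Semicontinuity of solution mappings of parametric generalized vector equilibrium problems*, J. Optim. Theory Appl., **138** (2008), 429–443.

[15] X. B. Li, S. J. Li, *Continuity of approximate solution mappings for parametric equilibrium problems*, J. Global Optim., **51** (2011), 541–548.

[16] P. Mankiewicz, *On the differentiability of Lipschitz mappings in Fréchet spaces*, Studia Math., **45** (1973), 15–29.

[17] R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, (1970).

[18] J. O. Royset, R. J.-B. Wets, *Lopsided convergence: an extension and its quantification*, Math. Program., **177** (2019), 395–423.

[19] B. Tanbay, *Direct sums and the Schur property*, Turkish J. Math., **22** (1998), 349–354.

[20] Q. Wang, X. Li, J. Zeng, *Semicontinuity of approximate solution mappings for parametric generalized weak vector equilibrium problems*, J. Nonlinear Sci. Appl., **10** (2017), 2678–2688.
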